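\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem*{theorem}{Theorem}
\newtheorem*{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[lemma]{Proposition}
\newcommand{\E}{\mathbb E}
\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\la}{\lessapprox}
\newcommand{\ep}{\varepsilon}
\begin{document}

\begin{center}
{\large\bf WIGNER--DYSON CORRELATIONS OF NEARBY LEVELS\\
FOR A CONTINUOUS RANDOM POTENTIAL\\ ON A RATIONAL THREE-TORUS}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We study one fixed Schr\"odinger operator $H=H_0+V$ on a flat three-dimensional torus with rational metric and rational magnetic flux. The potential $V$ is Gaussian, with independent Fourier coefficients of size $|q|^{-3/2-\alpha}$, $0<\alpha<1/2$. It is therefore bounded and H\"older continuous. The deterministic part $H_0$ may contain any potential with H\"older exponent larger than $\alpha$. We prove that, almost surely, the joint distribution of the ratios of consecutive spacings among the first $J$ levels converges as $J\to\infty$ to that of the GOE, or to that of the GUE when the flux breaks time reversal. No other limit is taken, and the strength of the disorder is arbitrary. The proof reduces each typical cluster of levels to a Gaussian ensemble with an external source, about which no regularity is known or needed.
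\end{abstract}

\section{Introduction}

We begin with the Gaussian ensembles. They consist of $N\times N$ real symmetric ($\beta=1$, GOE) or complex Hermitian ($\beta=2$, GUE) matrices $W$ with density proportional to
\begin{equation}\label{gauss}
\exp\Big(-\frac{\beta}{4\sigma^2}\Tr W^2\Big).
\end{equation}
Call $F$ a \emph{spacing function} if it is bounded on $[0,\infty)^d$, continuous on $(0,\infty)^d$, and satisfies $F(ts)=F(s)$ for $t>0$. The ratio $\min(s_1,s_2)/\max(s_1,s_2)$ of \cite{OH} is an example. The eigenvalues $y_1<\dots<y_N$ of $W$ satisfy
\begin{equation}\label{WD}
\lim_{N\to\infty}\E F(y_{i+1}-y_i,\dots,y_{i+d}-y_{i+d-1})=\langle F\rangle_\beta ,
\end{equation}
uniformly for $\ep N\le i\le(1-\ep)N$. The right side is the expectation in the Wigner--Dyson law of $d$ consecutive spacings. After an average over $i$ this is classical \cite{Mehta,AGZ}, and the independence of the label is \cite[Theorem 2.2]{EY}.

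The same law is expected for a particle in a random potential \cite{Efetov}, or with chaotic classical motion \cite{BGS}. The rigorous results for $H_0+V$ are mainly of two kinds.

a) $V$ is a full random matrix. Br\'ezin and Hikami \cite{BH} computed the correlations for $V$ in the GUE, and found that at short distance $H_0$ enters only through a scale factor. This has been proved and widely extended, to non-Gaussian $V$ \cite{Joh,LSSY,CL} and to very small Gaussian $V$ \cite{LY,LSY}, under regularity assumptions on the spectra involved.

b) $V$ is a potential, and one follows a sequence of growing systems. GOE statistics are known for long thin boxes \cite{VV}, for random regular graphs with weak disorder \cite{OAI}, and for discrete tori of dimension at least three with disorder tending to zero \cite{YY}. The last paper also announces the case of small fixed Gaussian disorder.

Level statistics are, however, usually measured on a single Hamiltonian, by going up its spectrum. In that setting there are results for the free particle in a box \cite{KMW} and for one point scatterer on the cubic torus \cite{Kur,Lut}. Smoothed statistics of randomly perturbed chaotic systems are treated in \cite{Moy}. We know of no Schr\"odinger operator with a bounded potential on a compact manifold for which Wigner--Dyson spacings have been proved. Here we prove them for a natural family of such operators.

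On the torus $\R^3/2\pi\Z^3$ let
\begin{equation}\label{model}
H=H_0+V,\qquad H_0=D+U,\qquad D=(-i\nabla+\theta)\cdot G(-i\nabla+\theta),
\end{equation}
where $G$ is a positive definite symmetric matrix with rational entries and $\theta\in\mathbb Q^3$. The basic example is $D=-\Delta$ on the cubic torus. The random potential is
\begin{equation}\label{pot}
V(x)=\sum_{q\in\Z^3\setminus0}\sigma_qg_qe^{iq\cdot x},\qquad
C^{-1}\le\sigma_q|q|^{3/2+\alpha}\le C .
\end{equation}
Here $\sigma_{-q}=\sigma_q$, and the $g_q$ are standard complex Gaussians, independent apart from $g_{-q}=\overline{g_q}$. This is a periodic fractional Brownian field. Almost surely it is H\"older continuous of every order below $\alpha$.

\begin{theorem}
Let $G$ and $\theta$ be rational, let $0<\alpha<1/2$, and let $U$ be a real deterministic function, H\"older continuous of some order $\alpha'>\alpha$. Put $\beta=1$ if $2\theta\in\Z^3$ and $\beta=2$ otherwise. Almost surely the eigenvalues $E_1\le E_2\le\cdots$ of \eqref{model}, \eqref{pot} satisfy, for every $d\ge2$ and every spacing function $F$,
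\begin{equation}\label{main}
\lim_{J\to\infty}\frac1J\sum_{j=1}^JF(E_{j+1}-E_j,\dots,E_{j+d}-E_{j+d-1})=\langle F\rangle_\beta .
\end{equation}
\end{theorem}

Take in particular $F=\varphi\big(ds_1/(s_1+\dots+s_d)\big)$, and let $d\to\infty$ after $J\to\infty$. Then the spacings of $H$, in units of the local mean spacing, follow the Gaudin--Mehta distribution. The unit has to be local, because the levels form narrow clusters. The theorem also has a consequence that involves no probability.

\begin{corollary}
Fix $D$ as above. The real continuous potentials $v$ for which $D+v$ satisfies \eqref{main} are dense in the uniform norm. For all $v$ in a dense $G_\delta$ set, \eqref{main} holds for all $F$ along some sequence $J\to\infty$.
\end{corollary}

The mechanism is as follows. At energy $k^2$ the eigenvalues of $D$ have multiplicity about $k$. The potential spreads such a level into a cluster whose shape we cannot compute. Its Fourier coefficients at frequencies of order $k$ are much too small to affect that shape. But they supply an independent Gaussian variable for almost every pair of states in the cluster, and for $\alpha<1/2$ they exceed the level spacing. We are thus led to the ensemble $A+W$ of \cite{BH}, with an unknown source $A$.

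Section 2 contains the arithmetic, and Sections 3 and 4 make the reduction to $A+W$. Section 5 proves universality for an arbitrary source. It uses only the convexity and symmetry of the logarithm of the Itzykson--Zuber integral, and so covers both values of $\beta$. Section 6 completes the proof.

Several ideas are borrowed. The study of clusters through an effective matrix goes back to Weinstein \cite{Wei}, and close pairs of lattice points on spheres are studied in \cite{BRS}. Lemma \ref{schur} is an argument of Erd\H os, Schlein and Yau \cite{ESY}. Driving Dyson motions by a common noise comes from \cite{BEYY}, and a comparison principle for their gaps appears in \cite{MV}. The way in which we deduce local ordering follows Liggett's treatment of the exclusion process \cite{Lig}.

\section{Degenerate levels: the deterministic and the random part}

Choose an integer $\ell\ge1$ with $\ell\theta\in\Z^3$, and label the plane wave $e^{i\xi\cdot x}$ by $p=\ell(\xi+\theta)$. Then $p$ runs over a coset $\Lambda\subset\Z^3$ of $\ell\Z^3$. Multiplying $H$ by a positive constant and adding a constant do not affect \eqref{main}. We may therefore assume that $G$ is integral, that $\hat U(0)=0$, and that
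\begin{equation}
\langle e_p,He_{p'}\rangle=(p\cdot Gp)\,\delta_{pp'}+\hat U(p-p')+\hat V(p-p').
\end{equation}
Fourier coefficients are now indexed by $\ell\Z^3$. If $\beta=2$, then $\Lambda$ and $-\Lambda$ are disjoint. If $\beta=1$, they coincide, and the antilinear map $e_p\mapsto e_{-p}$ commutes with $D$ and with every real potential. In that case ``real'' means invariant under this map.

We may assume $\alpha'<1/2$. Put $\gamma=\min(\alpha'-\alpha,\frac14-\frac\alpha2)$. Let $k$ be a large power of $2$, let $n$ be an integer with $k^2\le n<4k^2$, and set
\begin{equation}\label{par}
L=\lceil k^{\gamma/2000}\rceil,\quad K=L^{200},\quad T=k^{1/2-\alpha}K^{-5},\quad\sigma_*=c_*k^{-3/2-\alpha}.
\end{equation}
Thus $K\asymp k^{\gamma/10}$, $T\ge1$ and $T\asymp\sigma_*k^2K^{-5}$. We write $X\la Y$ if $X\le C_\ep k^\ep Y$ for every $\ep>0$. An event is \emph{likely} if its complement has probability $\la1/L$. All constants are deterministic and uniform in $n$ and in the parameter $\sigma$ used below. The operator, Hilbert--Schmidt and trace norms are $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_1$.

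Let $S_m=\{p\in\Lambda:p\cdot Gp=m\}$, and let $P_m$ be the corresponding projection. The indices $m,m'$ always range over $[0,5k^2]$, and $P_\infty=1-\sum_mP_m$. Fixing one coordinate and using the divisor bound for binary forms gives $|S_m|\la k$. We choose $c_*$ so that $\sigma_*\le\sigma_q$ for all nonzero differences $q$ of points of $S_n$.

Write $P=P_n$, $N=|S_n|$ and $J_n=\sum_{m<n}|S_m|$. The \emph{cluster labels} are $J_n+1,\dots,J_n+N$, and the \emph{cluster} is the list
\begin{equation}
\lambda_i=E_{J_n+i}-n,\qquad1\le i\le N .
\end{equation}
Its width will be controlled by the seminorm
\begin{equation}
\tau(B)=\sum_{m,m'}\frac{\|P_mBP_{m'}\|_1}{(1+|m-n|)(1+|m'-n|)} .
\end{equation}

\begin{lemma}\label{tau}
The average of $\E\,\tau(U+V)$ over $k^2\le n<4k^2$ is $\la k^{1/2-\alpha-\gamma}$.
\end{lemma}

\begin{proof}
Let $h(q)$ be the length of the primitive integer vector parallel to $q$. Summing over the greatest common divisor of the coordinates gives
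\begin{equation}\label{hs}
\sum_{0<|q|\le Q}h(q)^{-1}\le CQ^2,\qquad\sum_{0<|q|\le Q}h(q)^{-2}\le CQ\log2Q .
\end{equation}
Also $h(Gq)\asymp h(q)$, since for primitive $q$ any common divisor of the coordinates of $Gq$ divides $\det G$.

Fix $a=m-n$ and $b=m'-n$. Let $r_n(q)$ count the $p\in S_{m'}$ with $p+q\in S_m$. It vanishes unless $|q|\le Ck$. As $n$ varies these $p$ are distinct, have length at most $Ck$, and lie in the plane $2p\cdot Gq+q\cdot Gq=a-b$. A nondegenerate triangle with integer vertices in that plane has area at least $h(Gq)/2$. So there are $O(k^2/h(q))$ such points if they are not collinear, and $O(k)$ if they are. The average of $r_n(q)$ is therefore at most $C/h(q)$.

For a potential $f$ we have the two bounds
\[
\|P_mfP_{m'}\|_1\le\sum_q|\hat f(q)|r_n(q),\qquad
\|P_mfP_{m'}\|_1^2\le|S_m|\sum_q|\hat f(q)|^2r_n(q).
\]
H\"older continuity gives $\sum_{|q|\ge Q}|\hat U(q)|^2\le CQ^{-2\alpha'}$. By the first bound, \eqref{hs} and Cauchy--Schwarz on dyadic shells, $U$ contributes $\la k^{1/2-\alpha'}$ on average. For $V$ use the first bound on $|q|\le k^{1/2}$ and the second on $|q|>k^{1/2}$. Each part contributes $\la k^{1/4-\alpha/2}$. The sum over $a,b$ costs a factor $O(\log^2k)$.
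\end{proof}

Next we ask which matrix elements of $PVP$ are independent. Call $(p,p')\in S_n^2$ \emph{exceptional} if $p'=\pm p$, or if $p-p'=p_1-p_1'$ for some $(p_1,p_1')\in S_n^2$ other than $(p,p')$ and $(-p',-p)$. When $\beta=1$, add all pairs obtained from these by changing the sign of either entry. Denote the resulting symmetric set by $\mathcal E$.

\begin{lemma}\label{rect}
The average of $|\mathcal E|$ over $k^2\le n<4k^2$ is $\la k$.
\end{lemma}

\begin{proof}
Consider a coincidence $p-p'=p_1-p_1'\ne0$ as above. The vectors $a=p-p'$, $b=p-p_1$ and $c=p'+p_1$ are nonzero, and the four points are $(c\pm a\pm b)/2$. Since all four lie in $S_n$, the vectors $a,b,c$ are pairwise $G$-orthogonal. They determine $p,p'$ and $n$. It suffices to show that there are $\la k^3$ such triples of length at most $Ck$.

First count primitive triples with lengths in dyadic ranges $R_1\le R_2\le R_3$. Let $g$ be the greatest common divisor of the coordinates of $a\times b$. This vector is parallel to $Gc$, so $g\asymp R_1R_2/R_3$. The identity
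\[
Ga\times(a\times b)=-(a\cdot Ga)\,b
\]
shows that $g$ divides $a\cdot Ga$. There are thus $\la R_1^3$ choices of $(a,g)$.

Fix one, and choose $w\in\Z^3$ with $w\cdot a=1$. Expanding $w\times(a\times b)$ gives $b\equiv(w\cdot b)a\pmod g$. For two possible vectors $b,b'$, the product $b\times b'$ is therefore divisible by $g$. It is also parallel to $Ga$, so it is zero or has length at least $gR_1/C$. The possible directions of $b$ lie in one plane and are separated by angles at least $gR_1/(CR_2^2)$. Their number is
\[
O\big(1+R_2^2/(gR_1)\big)=O(R_2R_3/R_1^2).
\]
Finally $a$ and $b$ determine $\pm c$. This gives $\la R_1R_2R_3$ primitive triples. Each has $O(k^3/(R_1R_2R_3))$ triples of multiples, and there are $O(\log^3k)$ dyadic ranges.
\end{proof}

Call $n$ \emph{good} if
\begin{equation}\label{good}
N\ge k/L,\qquad|\mathcal E|\le kL,\qquad\E\,\tau(U+V)\le T/L .
\end{equation}
This is a deterministic condition. By the two lemmas and $N\la k$, the other $n\in[k^2,4k^2)$ carry $\la k^3/L$ labels in total. In Sections 3 and 4, $n$ is good.

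\section{High-energy limit of a cluster}

Let $\chi(x)$ be the point of $[-\frac12,\frac12]$ nearest to $x-n$. For bounded self-adjoint $B$, let $\Pi_B$ be the spectral projection of $D+B$ on $[n-\frac12,n+\frac12]$. With $B_t=(1-t)B_0+tB_1$ we have
\begin{equation}\label{HF}
\sum_j|\chi(E_j(D+B_1))-\chi(E_j(D+B_0))|\le\int_0^1\|\Pi_{B_t}(B_1-B_0)\Pi_{B_t}\|_1\,dt .
\end{equation}
Indeed the eigenvalues are Lipschitz in $t$, and for almost every $t$ their derivatives are the diagonal elements of $B_1-B_0$ in an orthonormal eigenbasis.

Call $B$ \emph{tame} if $\|B\|\la1$ and $\tau(B)\la T$. Convex combinations of tame operators are tame.

\begin{lemma}\label{pert}
Let $B$ be tame and $\Pi=\Pi_B$. Then
\begin{gather}
\|P_m\Pi\|\la\frac1{1+|m-n|},\qquad\|P_\infty\Pi\|_1\la\frac1k,\qquad\sum_{m\ne n}\|P_m\Pi\|_1\la T,\label{p1}\\
\sum_j|\chi(E_j(D+B))-\chi(E_j(D))|\la T.\label{p2}
\end{gather}
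There is a partial isometry $Y$ from the range of $P$ onto the span of the eigenvectors of $D+B$ with cluster labels, such that
\begin{equation}\label{p3}
\|Y-P\|_1+\|(1-\Pi)P\|_1\la T .
\end{equation}
If $\beta=1$ and $B$ is real, $Y$ can be taken real.
\end{lemma}

\begin{proof}
We have $\|(D-n)\Pi\|\le\|B\|+\frac12$, and $\Pi$ has rank $\la k$ by the min-max principle. This gives the first two bounds in \eqref{p1}. For $m\neq n$, the identity $(m-n)P_m\Pi=P_m\Pi(D+B-n)-P_mB\Pi$ yields
\[
(|m-n|-\tfrac12)\|P_m\Pi\|_1\le\sum_{m'}\|P_mBP_{m'}\|_1\|P_{m'}\Pi\|+\|B\|\,\|P_\infty\Pi\|_1 .
\]
Dividing and summing over $m$ gives the third bound. Inserting $1=\sum_mP_m+P_\infty$ on both sides of $B$ gives in the same way $\|\Pi_{tB}B\Pi_{tB}\|_1\la T$ for $0\le t\le1$. So \eqref{p2} follows from \eqref{HF}.

Let $Q$ project onto the eigenvectors with cluster labels. Note that $\chi(E_j(D))$ is $0$ for cluster labels and $\pm\frac12$ for the others. By \eqref{p2}, $Q(1-\Pi)$ has rank $\la T$, and \eqref{p1} then gives $\|(1-P)Q\|_1\la T$. The ranges of $P$ and $Q$ have equal dimension. The singular value decomposition provides orthonormal bases $u_i,v_i$ of them with $\langle u_i,v_j\rangle=\delta_{ij}\cos\phi_i$, $0\le\phi_i\le\pi/2$, and $\sum\sin\phi_i=\|(1-P)Q\|_1$. Put $Y=\sum v_iu_i^*$. Then $\|Y-P\|_1\le\sqrt2\sum\sin\phi_i\la T$. Finally $(1-\Pi)Y$ has rank $\la T$, which completes \eqref{p3}.
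\end{proof}

By \eqref{good} and the Gaussian tail of $\|V\|_\infty$, it is likely that $\tau(U+V)\le T$ and $\|U+V\|_\infty\le\log k$. By \eqref{p2} it is thus likely that
\begin{equation}\label{width}
\#\{i:|\lambda_i|>w\}\la k/K,\qquad\text{where } w=\sigma_*kK^{-4}.
\end{equation}

We use a basis $(f_p)_{p\in S_n}$ of the range of $P$. For $\beta=2$ it is $(e_p)$. For $\beta=1$ the vectors $f_p,f_{-p}$ are $(e_p+e_{-p})/\sqrt2$ and $i(e_p-e_{-p})/\sqrt2$. For a matrix $W$ in this basis we write
\begin{equation}
W=W^\circ+Z,
\end{equation}
where $Z$ consists of the entries in $\mathcal E$. For $\beta=1$ the set $\mathcal E$ is a union of blocks $\{\pm p\}\times\{\pm p'\}$, so this splitting is the same in the basis $(e_p)$.

Two nondecreasing lists of length $N$ are \emph{$\rho$-close} if their $\ell^1$ distance is at most $\rho$ after the same number of terms, at most $k^{1/2}$, has been deleted from each.

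\begin{proposition}\label{red}
Let $0<\sigma\le\sigma_*$. On an enlarged probability space there are independent matrices $A$ and $W$ of symmetry class $\beta$, with $W$ distributed as in \eqref{gauss}, for which the following is likely. The cluster is $\sigma k/K$-close to the spectrum of $M^\circ=A+W^\circ$, and for all real $t$
\begin{equation}\label{evol}
\|Pe^{it(H-n)}P-e^{itM^\circ}\|_1\le k^{1/2}+|t|\sigma k/K .
\end{equation}
\end{proposition}

\begin{proof}
Let $\mathcal Q$ be the set of differences $p-p'$ of non-exceptional pairs. Since $\sigma\le\sigma_q$ on $\mathcal Q$, we can write $V=V_0+V_1$ with independent real Gaussian fields, where
\[
V_1=\sigma\sum_{q\in\mathcal Q}g'_q\,\mathsf T_q .
\]
Here $\mathsf T_qe_p=e_{p+q}$, and the $g'_q$ have the same law as the $g_q$. The matrix $PV_1P$ vanishes on $\mathcal E$. In the basis $(e_p)$ its other entries are complex Gaussians of variance $\sigma^2$. They are independent apart from Hermitian symmetry and, if $\beta=1$, the equality of the entries $(p,p')$ and $(-p',-p)$. This is exactly the law of $W^\circ$. We set $W^\circ=PV_1P$ and complete it to $W$ with an independent $Z$.

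It is likely that
\begin{equation}\label{V1}
\|V_1\|\la\sigma k,\qquad\max_{m,m'}\|P_mV_1P_{m'}\|\la\sigma k^{1/2}.
\end{equation}
The first bound follows from Bernstein's inequality and a union bound on a grid, since $V_1$ has degree $O(k)$ and pointwise variance at most $\sigma^2N^2$. For the second we use the following estimate \cite[Theorem 1.5]{Tropp}. If $X_q$ are fixed $d_1\times d_2$ matrices and $\xi_q$ are independent standard real Gaussians, then
\[
\mathbb P\Big(\Big\|\sum\xi_qX_q\Big\|\ge t\Big)\le(d_1+d_2)e^{-t^2/2v},\quad
v=\max\Big(\Big\|\sum X_qX_q^*\Big\|,\Big\|\sum X_q^*X_q\Big\|\Big).
\]
For $X_q=P_m\mathsf T_qP_{m'}$ we have $v\le\max(|S_m|,|S_{m'}|)\la k$. Apply this to the real and imaginary parts of $g'_q$, separately on two opposite halves of $\mathcal Q$.

Let $H'=H_0+V_0$. Construct $Y$ for $H'$ as in Lemma \ref{pert}; the construction itself does not require tameness. Put
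\[
A=Y^*(H'-n)Y,\qquad\hat H=H'+YW^\circ Y^* .
\]
Then $A$ depends only on $V_0$. The operator $\hat H$ acts as $n+M^\circ$ on the range of $Y$, and as $H'$ on its orthogonal complement. By \eqref{V1}, both $V_1$ and $YW^\circ Y^*$ have norm and seminorm $\tau$ which are $\la\sigma k^{3/2}\le1$. So it is likely that $H-D$, $H'-D$ and $\hat H-D$ are all tame.

Let $\Pi,\Pi'$ be the projections belonging to any two tame operators. Write
\[
H-\hat H=V_1(1-P)+(1-P)V_1P+(W^\circ-YW^\circ Y^*).
\]
For the first term,
\begin{align*}
\|\Pi V_1(1-P)\Pi'\|_1\le{}&\sum_m\sum_{m'\ne n}\|\Pi P_m\|\,\|P_mV_1P_{m'}\|\,\|P_{m'}\Pi'\|_1\\
&+\|V_1\|\big(\|P_\infty\Pi\|_1+\|P_\infty\Pi'\|_1\big),
\end{align*}
which is $\la\sigma k^{1/2}T$ by \eqref{p1} and \eqref{V1}. The second term is estimated in the same way, with the trace norm placed on $\Pi P_m$. The third has trace norm at most $2\|W^\circ\|\|Y-P\|_1\la\sigma k^{1/2}T$. Hence, for large $k$,
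\begin{equation}\label{key}
\|\Pi(H-\hat H)\Pi'\|_1\le\sigma k/K .
\end{equation}

By \eqref{HF}, $\sum_j|\chi(E_j(H))-\chi(E_j(\hat H))|\le\sigma k/K$, and this tends to zero. Delete the cluster labels with $|E_j(H)-n|>\frac18$. The remaining ones have $|E_j(\hat H)-n|\le\frac14$. Delete also those for which $E_j(\hat H)$ comes from the complement of the range of $Y$. By \eqref{p2}, applied to $H$ and to $H'$, we have deleted $\la T$ labels, hence fewer than $k^{1/2}$. This proves closeness.

For \eqref{evol}, let $\Pi,\hat\Pi$ belong to $H,\hat H$. Duhamel's formula and \eqref{key} give
\[
\|\Pi(e^{itH}-e^{it\hat H})\hat\Pi\|_1\le|t|\sigma k/K .
\]
Multiply on both sides by $P$. By \eqref{p3}, removing $\Pi$ and $\hat\Pi$ costs $\la T$. So does replacing $Pe^{it(\hat H-n)}P$ by $Y^*e^{it(\hat H-n)}Y=e^{itM^\circ}$.
\end{proof}

\section{Passage to the ensemble with a matrix source}

We must now restore the entries $Z$. We shall use Lidskii's inequality: the $\ell^1$ distance between the ordered spectra of two Hermitian matrices is at most the trace norm of their difference. Since $\E\|Z\|_2^2\le2\sigma^2kL$, it is likely that
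\begin{equation}\label{Z}
\|Z\|_2\le\sigma k^{1/2}L,\qquad\|Z\|_1\la\sigma kL .
\end{equation}
This allows each level to move by more than $\sigma$, which is too much. We improve it by showing that the eigenvectors are spread over many $f_p$. Let $\mu_f$ denote the spectral measure of a unit vector $f$.

\begin{lemma}\label{schur}
Let $M=A+W$ with $A$ fixed, and fix an orthonormal basis, real if $\beta=1$. With probability at least $1-N^3e^{-cL}$, every basis vector $f$ and every interval $I$ containing $\mathcal N(I)\ge L/2$ eigenvalues of $M$ satisfy
\begin{equation}
\mu_f(I)\le\frac{C|I|^2}{\sigma^2\mathcal N(I)} .
\end{equation}
\end{lemma}

\begin{proof}
Let $M'$ be the minor obtained by removing $f$, and let $b$ be the removed column without its diagonal entry. Take $z$ with real part in $I$ and imaginary part $|I|$. By the Schur complement formula,
\[
\mu_f(I)\le2|I|\,|\langle f,(M-z)^{-1}f\rangle|\le\frac{2|I|}{\operatorname{Im}\langle b,(M'-z)^{-1}b\rangle}\le\frac{4|I|^2}{\|1_I(M')b\|^2}.
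\]
By interlacing, $1_I(M')$ has rank $r\ge\mathcal N(I)-1$. It is one of at most $N^2$ projections determined by $M'$. The vector $b$ is a shifted Gaussian independent of $M'$, and a shift can only decrease the probability of a centred ball. For each of these projections, the squared norm of the image of $b$ is therefore at least $\sigma^2r/2$, except with probability $e^{-cr}$.
\end{proof}

\begin{proposition}\label{full}
For $0<\sigma\le\sigma_*$ and $A,W$ as in Proposition \ref{red}, it is likely that the cluster is $\sigma kL^{-20}$-close to the spectrum of $A+W$.
\end{proposition}

\begin{proof}
Put $\zeta=\sigma_*K$. For a probability measure $\mu$ define
\[
\Theta(\mu)=\iint e^{-(x-y)^2/2\zeta^2}d\mu(x)d\mu(y)=\E_t\Big|\int e^{itx}d\mu(x)\Big|^2,
\]
where $t$ is a centred Gaussian of variance $\zeta^{-2}$. We have $\Theta(\mu)\le C\sum_I\mu(I)^2$, the sum being over a partition of $\R$ into intervals of length $\zeta$. Conversely, $\mu(I)\le C\Theta(\mu)^{1/2}$ whenever $|I|\le2\zeta$.

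First apply Proposition \ref{red} with $\sigma_*$, and call $M_*$ the resulting matrix $A+W$. By \eqref{width}, \eqref{Z} and closeness, it is likely that all but $\la k/K$ of its eigenvalues lie in $[-2w,2w]$. This segment meets $O(kK^{-5})$ intervals of the partition. So the intervals with fewer than $K^4$ eigenvalues contain $\la k/K$ eigenvalues in total. On each of the others, Lemma \ref{schur} gives $\mu_{f_p}(I)\le CK^{-2}$. Since $\sum_p\mu_{f_p}(I)=\mathcal N(I)$, we obtain $\sum_p\Theta(\mu_{f_p})\la k/K$ for $M_*$.

By \eqref{evol}, \eqref{Z} and Duhamel's formula, this sum changes by $\la k^{1/2}+\sigma_*kL/\zeta$ when $M_*$ is replaced by $H$. The resulting bound concerns $V$ alone. We now apply \eqref{evol} with the given $\sigma$, and find it likely that
\begin{equation}\label{deloc}
\sum_p\Theta(\mu_{f_p})\le kL^2/K\qquad\text{for the matrix }M^\circ .
\end{equation}

Condition on a matrix $M^\circ$ satisfying \eqref{deloc}, and recall that $Z$ is independent of it. Call $p$ bad if $\Theta(\mu_{f_p})>K^{-1/2}$. There are at most $kL^2K^{-1/2}$ bad indices. Let $Z_1$ be the part of $Z$ in bad rows or columns. Its rank is at most twice that number, so \eqref{Z} gives
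\[
\|Z_1\|_1\le2\sigma kL^2K^{-1/4}.
\]
In an eigenbasis $\psi_a$ of $M^\circ$, with eigenvalues $x_a$, split $Z-Z_1=Z_2+Z_3$, where $Z_2$ contains the entries with $|x_a-x_b|\le\zeta$. Then
\[
\E\|Z_2\|_2^2\le2\sigma^2\sum_{\substack{(p,p')\in\mathcal E\\p,p'\text{ not bad}}}\ \sum_{|x_a-x_b|\le\zeta}|\psi_a(p)|^2|\psi_b(p')|^2\le C\sigma^2kLK^{-1/4}.
\]
It is therefore likely that $\|Z_2\|_1\la\sigma kLK^{-1/8}$.

Finally $Z_3=[X,M^\circ]$, where $X_{ab}=(Z_3)_{ab}/(x_b-x_a)$ for $|x_a-x_b|>\zeta$ and $X_{ab}=0$ otherwise. The matrix $X$ is anti-Hermitian, and Taylor's formula gives
\[
\|e^XM^\circ e^{-X}-M^\circ-Z_3\|_1\le\tfrac12\|[X,Z_3]\|_1\le\|Z\|_2^2/\zeta\le\sigma kL^2/K .
\]
So $A+W$ is within $\la\sigma kL^2K^{-1/8}=\sigma kL^{-23}$, in trace norm, of a matrix conjugate to $M^\circ$. Lidskii's inequality and Proposition \ref{red} finish the proof.
\end{proof}

The error is proportional to $\sigma$, so we can adapt $\sigma$ to the unknown local spacing. The next lemma shows that $O(\log k)$ values of $\sigma$ will suffice.

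\begin{lemma}\label{nondeg}
There is a constant $C_0$ such that it is likely that $\lambda_{i+L}-\lambda_i\ge k^{-C_0}$ for all but $O(k/L)$ indices $i\le N-L$.
\end{lemma}

\begin{proof}
For a list $x$, let $\nu_x(\eta,r)$ count the terms that have at least $r$ terms within distance $\eta$. Fix $\sigma\le\sigma_*$, and let $x$ be the spectrum of $A+W$. By Proposition \ref{full}, it is likely that $\lambda$ and $x$ can be matched within distance $\sigma$, apart from at most $k/L$ terms of each. Then, for $\eta\ge\sigma$,
\begin{equation}\label{transfer}
\nu_\lambda(\eta,r)\le6\nu_x(5\eta,r/2)+6k/L,
\end{equation}
and the same holds with the lists exchanged. To see this, partition $\R$ into intervals $I$ of length $\eta$. A term counted on the left lies in an $I$ whose triple $3I$ contains at least $r$ terms. Either half the terms in $3I$ are unmatched, or half have partners counted on the right. Each term lies in three triples.

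Let $r\ge L$, and suppose that $I=[x_i-5\sigma,x_i+5\sigma]$ contains $\mathcal N\ge r/2$ terms of $x$. Apply Lemma \ref{schur} in an eigenbasis of $A$. It is likely that $\|W\|\le\sigma k$. If the eigenvalue of $f$ is farther than $\sigma k^3$ from $x_i$, Chebyshev's inequality then gives $\mu_f(I)\le Ck^{-4}$. If $g$ is the number of the other basis vectors,
\[
\mathcal N=\sum_f\mu_f(I)\le1+Cg/\mathcal N .
\]
Thus $g\ge cr^2$. By Weyl's inequality, $x$ has at least $g$ terms within $2\sigma k^3$ of $x_i$. Using \eqref{transfer} in both directions, we find it likely that
\[
\nu_\lambda(\sigma,r)\le36\,\nu_\lambda(\sigma k^4,r^{3/2})+42k/L .
\]
Choose a constant $j$ with $L^{(3/2)^j}>N$, and iterate $j$ times from $\sigma=\sigma_*k^{-4j}$, $r=L$. The last $\nu_\lambda$ vanishes, so $\nu_\lambda(\sigma_*k^{-4j},L)=O(k/L)$.
\end{proof}

\section{Universal correlations for an arbitrary source}

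This section does not depend on the preceding ones. Call $F$ \emph{admissible} if
\[
F(s)=\varphi\big(\log(s_2/s_1),\dots,\log(s_d/s_1)\big),\qquad\varphi\in C_c^\infty(\R^{d-1}),
\]
with $F=0$ when some $s_j$ vanishes. For a list $x$ with gaps $s_l=x_{l+1}-x_l$, \emph{block $i$} consists of the gaps $s_i,\dots,s_{i+L-1}$. Its length is $x_{i+L}-x_i$, and we set
\begin{equation}
F_i(x)=\frac1L\sum_{l=i}^{i+L-d}F(s_l,\dots,s_{l+d-1}).
\end{equation}

\begin{proposition}\label{univ}
Fix an admissible $F$ and $\ep>0$. There are $C,L_0$ such that the following holds for $L_0\le L\le N^{1/2}$, every $\sigma>0$ and every matrix $A$ of class $\beta$. Let $x$ be the spectrum of $A+W$, and let $\eta=\sigma L^{-9}$. Consider the blocks with $\ep N\le i\le(1-\ep)N$ whose length lies in $[\eta/2,4\eta]$. The expected number of them that fail to satisfy
\begin{equation}\label{concl}
\min_{i\le l<i+L}s_l\ge\eta L^{-5}\quad\text{and}\quad|F_i(x)-\langle F\rangle_\beta|\le\ep
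\end{equation}
is at most $CN(\log L)/L$.
\end{proposition}

\begin{proof}
We squeeze the gaps of $x$ between those of two Gaussian ensembles with almost equal densities.

\emph{Reference ensembles.} Fix a small $\kappa\in(0,1)$, depending on $F$ and $\ep$. Put $\delta_r=e^{\kappa r}\eta L^{-3}$ for $0\le r\le r_*$, where $r_*$ is the first index with $\delta_{r_*}\ge\eta L^3$. Thus $r_*=O(\log L)$. Let $y^{(r)}$ be the spectrum of \eqref{gauss} with $\delta_rN^{1/2}$ in place of $\sigma$.

For one such list $y$, write $\delta=\delta_r$ and denote its gaps by $s'_l$. Call block $i$ \emph{typical} for $y$ if:

(i) its length is at most $\delta L^2$;

(ii) all its gaps are at least $\delta L^{-2}$;

(iii) $F_i(y)$ and $L^{-1}\sum_{l=i}^{i+L-1}\log s'_l$ are within $\kappa$ of their expectations.

The expected number of atypical blocks is $O(N/L)$. For (i) this follows from $\E(y_N-y_1)\le C\delta N$. For (ii) use the bound $\E\,\mathcal N(I)(\mathcal N(I)-1)\le(C|I|/\delta)^2$ of \cite[Theorem 2]{APSSS}. Covering $[-3\delta N,3\delta N]$ by overlapping intervals of length $2\delta L^{-2}$ shows that the expected number of gaps below $\delta L^{-2}$ is $O(NL^{-2})$.

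For (iii), minus the logarithm of the density of $y$ is strictly convex on the ordered chamber. Its Hessian in a direction $v$ is at least $\beta\sum(v_{l+1}-v_l)^2/s_l'^2$. The Brascamp--Lieb variance inequality \cite{BL} therefore gives, for a function $\Psi$ of the gaps,
\[
\operatorname{Var}\Psi\le\beta^{-1}\E\sum_l\big(s_l'\,\partial\Psi/\partial s_l'\big)^2 .
\]
Both quantities in (iii) thus have variance $O(1/L)$.

\emph{The coupling.} The density of $x$ is proportional to
\begin{equation}\label{dens}
\prod_{i<j}|x_i-x_j|^\beta\,e^{-\beta|x|^2/4\sigma^2+\Phi(x)},\qquad
\Phi(x)=\log\int e^{\frac\beta{2\sigma^2}\Tr A\omega\operatorname{diag}(x)\omega^*}d\omega,
\end{equation}
where $\omega$ runs over the orthogonal or unitary group. The function $\Phi$ is symmetric and convex, with bounded first and second derivatives. Convexity on the segment joining $x$ to the point with $x_i,x_{i+1}$ exchanged gives
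\begin{equation}\label{mono}
\partial_{i+1}\Phi(x)\ge\partial_i\Phi(x)\qquad\text{if }x_{i+1}>x_i .
\end{equation}
No other quantitative information about $A$ will be used.

Put $\mathcal F_i(x)=\sum_{j\ne i}(x_i-x_j)^{-1}$. Start $x$ and all the $y^{(r)}$ from their respective laws, and run
\begin{align*}
dx_i&=\sqrt2\,dB_i+\Big(\beta\mathcal F_i(x)-\frac{\beta x_i}{2\sigma^2}+\partial_i\Phi(x)\Big)dt,\\
dy_i&=\sqrt2\,dB_i+\Big(\beta\mathcal F_i(y)-\frac{\beta y_i}{2\delta^2N}\Big)dt
\end{align*}
with the same Brownian motions. Since $\beta\ge1$, there are unique strong solutions without collisions \cite[Section 4.3]{AGZ}. By Girsanov's theorem, the bounded Lipschitz drift $\nabla\Phi$ does not change this. These are non-explosive gradient diffusions started from their Gibbs measures, so each of them is stationary.

The repulsion acts on the $i$th gap through
\begin{equation}\label{Gam}
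\Gamma_i(s)=\mathcal F_{i+1}-\mathcal F_i=\frac2{s_i}-\sum_{j\ne i,i+1}\Big(\frac1{d_{ij}}-\frac1{d_{ij}+s_i}\Big),
\end{equation}
where $d_{ij}$ is the distance from $x_j$ to $[x_i,x_{i+1}]$. So $\Gamma_i$ is nondecreasing in every $s_l$ with $l\ne i$. On the other hand, $\sum_i\Gamma_i=\mathcal F_N-\mathcal F_1$ is nonincreasing in every gap.

Let $S=\{i:s_i<s_i'\}$ and $\bar s_i=\max(s_i,s_i')$, and define
\[
\mathcal D=\sum_{i\in S}\big(\Gamma_i(\bar s)-\Gamma_i(s')\big).
\]
Each term is nonnegative, because $\bar s\ge s'$ and $\bar s_i=s_i'$ on $S$. For $i\notin S$ we have likewise $\Gamma_i(\bar s)\ge\Gamma_i(s)$. As $\sum_i\Gamma_i(\bar s)\le\sum_i\Gamma_i(s)$, it follows that $\sum_{i\in S}\Gamma_i(\bar s)\le\sum_{i\in S}\Gamma_i(s)$. Hence
\[
\sum_{i\in S}\big(\Gamma_i(s')-\Gamma_i(s)\big)\le-\mathcal D .
\]
The noise cancels in $s_i'-s_i$, which is continuously differentiable in time. Using \eqref{mono}, we obtain for almost every time
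\begin{equation}
\frac d{dt}\sum_i(s_i'-s_i)_+\le-\beta\mathcal D+\frac\beta{2\sigma^2}\sum_{i\in S}s_i\le-\beta\mathcal D+\frac{\beta(y_N-y_1)}{2\sigma^2}.
\end{equation}
The sum on the left is nonnegative and is initially at most $y_N-y_1$. Integrate over $[0,\sigma^2]$, and observe all the processes at one independent uniform time in that interval. This couples $x$ and all the $y^{(r)}$, with the correct marginals, in such a way that for each $r$
\begin{equation}\label{diss}
\E\mathcal D\le C\delta N/\sigma^2 .
\end{equation}

\emph{Local ordering.} Say that a block \emph{crosses} $y$ if it contains indices $j,l$ with $s_j<s_j'$ and $s_l>e^\kappa s_l'$. Suppose such a block is typical for $y$. In $\Gamma_j(\bar s)-\Gamma_j(s')$ keep only the term of \eqref{Gam} belonging to the endpoint of gap $l$ farther from gap $j$. Its distance from gap $j$ increases by at least $\kappa s_l'$. Since $u^{-2}-(u+s_j')^{-2}\ge2s_j'(u+s_j')^{-3}$, conditions (i) and (ii) give
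\[
\Gamma_j(\bar s)-\Gamma_j(s')\ge\frac{2\kappa s_j's_l'}{(2\delta L^2)^3}\ge\frac\kappa{4\delta L^{10}} .
\]
Each $j$ belongs to at most $L$ blocks. By \eqref{diss}, the expected number of typical crossing blocks is $O(NL^{11}\delta^2/\sigma^2)$. This is $O(N/L)$, because $\delta\le3\sigma L^{-6}$.

Discard the blocks that are atypical for, or cross, some $y^{(r)}$. Their expected number is $O(N(\log L)/L)$. Take a remaining block whose length for $x$ lies in $[\eta/2,4\eta]$. Let $r$ be the least index such that $s_j<s_j^{(r)}$ for some $j$ in the block. It exists, since $s_j^{(r_*)}\ge\eta L$. It is not $0$, since the absence of a crossing would then bound the length by $3\delta_0L^2=3\eta/L$. Thus, throughout the block,
\begin{equation}
s_l^{(r-1)}\le s_l\le e^\kappa s_l^{(r)} .
\end{equation}
The left inequality and (ii) give $s_l\ge\eta L^{-5}$. Since $y^{(r)}$ has the law of $e^\kappa y^{(r-1)}$, condition (iii) gives
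\[
\frac1L\sum_{l=i}^{i+L-1}\big|\log s_l-\log s_l^{(r-1)}\big|\le\kappa+\frac1L\sum_{l=i}^{i+L-1}\log\frac{s_l^{(r)}}{s_l^{(r-1)}}\le4\kappa .
\]
As $F$ is Lipschitz in the logarithms of the gaps, $|F_i(x)-\E F_i(y^{(r-1)})|\le C_F\kappa$. By \eqref{WD}, this expectation tends to $\langle F\rangle_\beta$ as $L\to\infty$, uniformly over the indices considered. Choosing $\kappa$ small and then $L_0$ large proves \eqref{concl}.
\end{proof}

\section{Universal correlations for the Schr\"odinger operator}

\begin{proof}[Proof of the Theorem]
It suffices to prove \eqref{main} almost surely for each admissible $F$. A countable dense family of such functions then gives vague convergence of the empirical law of the logarithmic ratios. The limit has mass one, so the convergence is weak and vanishing gaps have density zero.

Fix an admissible $F$, a small $\ep>0$, and a good $n$. The lengths of the blocks of $\lambda$ contained in $[-w,w]$ add up to at most $2wL$. By \eqref{width} and Lemma \ref{nondeg}, it is thus likely that all but $\la k/L$ blocks have length in
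\[
[k^{-C_0},\ \sigma_*L^{-9}].
\]
Cover this range by $O(\log k)$ intervals $[\eta,2\eta]$ with $\eta\le\sigma_*L^{-9}$.

For one such $\eta$, apply Proposition \ref{full} with $\sigma=\eta L^9$. It is likely that $\lambda$ is $\eta kL^{-11}$-close to the spectrum $x$ of $A+W$. The deletions affect $O(Lk^{1/2})$ blocks and shift labels by at most $k^{1/2}$. At most $kL^{-5}$ matched terms differ by more than $\eta L^{-6}$. Apart from $O(k/L)$ exceptions, each block of $\lambda$ therefore corresponds to its own block of $x$, with all points within $\eta L^{-6}$.

If the block of $\lambda$ has length in $[\eta,2\eta]$, that of $x$ has length in $[\eta/2,4\eta]$. Apply Proposition \ref{univ} conditionally on $A$. Whenever \eqref{concl} holds, the logarithms of corresponding gaps differ by $O(1/L)$, and so $|F_i(\lambda)-\langle F\rangle_\beta|\le2\ep$.

Let $\Xi_n$ count the $i\in[2\ep N,(1-2\ep)N]$ with $|F_i(\lambda)-\langle F\rangle_\beta|>2\ep$. It is a function of $V$ alone. Summing over $\eta$, and using $N\la k$ off the likely events, we have shown that
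\begin{equation}
\E\,\Xi_n\la k/L .
\end{equation}
Recall that $k$ runs over the powers of $2$ and that $L$ is a positive power of $k$. By Markov's inequality and the Borel--Cantelli lemma, almost surely
\[
\sum_{\substack{k^2\le n<4k^2\\n\text{ good}}}\Xi_n\le k^3L^{-1/2}
\]
for all large $k$.

Let $\Sigma_n$ be the sum of $F(E_{j+1}-E_j,\dots,E_{j+d}-E_{j+d-1})-\langle F\rangle_\beta$ over the labels $j$ of cluster $n$. Averaging over blocks gives, for good $n$,
\[
|\Sigma_n|\le C_F(\ep N+\Xi_n+L+N/L).
\]
The other clusters carry $\la k^3/L$ labels. Almost surely, therefore,
\[
\sum_{k^2\le n<4k^2}|\Sigma_n|\le C\ep k^3
\]
for all large $k$, with $C$ independent of $\ep$. If the label $J$ belongs to a cluster with $k^2\le n<4k^2$, then $J\asymp k^3$, and that cluster has only $\la k$ labels. Summing over the dyadic ranges up to $k$, we see that the average in \eqref{main} is eventually within $C\ep$ of $\langle F\rangle_\beta$. Let $\ep\to0$ along a sequence.
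\end{proof}

\begin{proof}[Proof of the Corollary]
Density follows by applying the theorem to $U+tV$, with $U$ a trigonometric polynomial and $t>0$ small and rational. Let $F^1,F^2,\dots$ enumerate the countable families of admissible functions used above, for all $d$. Let $\mathcal O_r$ be the interior of the set of $v$ for which, for some $J\ge r$, the averages of $F^1,\dots,F^r$ in \eqref{main} are within $1/r$ of their Wigner--Dyson values. Every $v$ satisfying \eqref{main} belongs to $\mathcal O_r$. Indeed the eigenvalues depend continuously on $v$, and the terms with a vanishing gap, the only ones that can be discontinuous, have density zero. Thus each $\mathcal O_r$ is open and dense, and Baire's theorem applies to their intersection.
\end{proof}

\section{Conclusion}

A single bounded continuous potential can induce Wigner--Dyson correlations among almost all the levels of a rational three-torus. The ensemble with a matrix source, introduced as a model of a disordered Hamiltonian, has here been derived from a Schr\"odinger operator. As in \cite{BH}, the deterministic part affects only the local unit of energy.

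We have not determined that unit, and the result concerns averages over the label. The proof uses the degeneracies of a rational torus in an essential way, and it says nothing about $\alpha\ge1/2$. There is a heuristic reason to expect a transition at that value. Neighbouring points of $S_n$ are about $k^{1/2}$ apart, which suggests a level spacing $k^{-7/4-\alpha/2}$. Distant points are coupled with strength $k^{-3/2-\alpha}$. These two scales cross at $\alpha=1/2$, as they do at the localization transition of power-law random band matrices \cite{MFDQS}.

\end{document}
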